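# The Limits of Pareto Navigation: Rigidity, Universality and Tight Bounds for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization in Pareto set (OPT-in-Pareto) asks for a minimizer of a criterion $F$ among the Pareto optimal models of $m$ losses. Pareto navigation gradient descent (PNG) of Ye and Liu (2022) runs gradient descent on $F$ near the Pareto set and makes Pareto improvements elsewhere. We study how much this design can guarantee for smooth strongly convex losses with condition number $\kappa$. When the loss gradients are affinely independent on the Pareto set, all methods of this design follow one limit flow as the tolerance vanishes, however they choose their Pareto improvements. In the relative interior of the Pareto set, this flow decreases $F$ wherever the tangential part of $\nabla F$ exceeds the fraction $(\kappa-1)/(\kappa+1)$ of its length. Below this threshold it can be any smooth flow, up to a constant time factor, even when OPT-in-Pareto is a linear program over a simplex. We also show that the non-vanishing term in the convergence bound of PNG is asymptotically sharp, including its constant. Finally, for fixed $m\ge3$ and bounded $\kappa$, finding an $\varepsilon$-equilibrium of the flow has query complexity $\varepsilon^{-(m-2)}$, up to a logarithmic factor.

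## 1 Introduction

A learning problem with several losses usually has a continuum of Pareto optimal models. OPT-in-Pareto selects one by minimizing an extra criterion $F$ over the Pareto set. The tangent space of that set depends on the Hessians of the losses, which makes manifold gradient descent expensive. Ye and Liu (2022) avoid Hessians by alternating two motions. Within a tolerance of Pareto stationarity, their algorithm PNG follows $-\nabla F$. Elsewhere it decreases all the losses, in a direction chosen to favor $F$.

Ye and Liu prove that PNG approaches the Pareto set, and that its smallest speed eventually falls to a floor set by the hyper-parameters. Roy et al. (2023) later showed that PNG can avoid an optimal point. This leaves several hopes open. PNG might still converge to a reasonably good point. A better choice of Pareto improvement, perhaps using Hessians, might repair it. The floor might be an artifact of the analysis. We therefore ask:

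*What can be guaranteed by alternating gradient descent on the criterion with Pareto improvement of the losses?*

We work with smooth strongly convex losses whose gradients are affinely independent on the Pareto set. Our examples also limit any guarantee for the larger non-convex class that motivates PNG.

Our first result is that the choice of Pareto improvement is asymptotically irrelevant. Every method of this design tracks the same flow on the Pareto set, even if its improvement steps use complete knowledge of the problem. In the relative interior, the flow descends when $F$ is a function of the losses. It also descends when the relative slope of $F$ along the Pareto set exceeds $(\kappa-1)/(\kappa+1)$.

This threshold is sharp, and below it the dynamics is arbitrary. We construct problems that share one Pareto set, one Pareto front and one linear criterion, and whose flow is any prescribed smooth flow. PNG reproduces that flow exactly on interior invariant sets, at every sufficiently small tolerance. It can cycle with three losses and follow the Lorenz system with four. With any number of losses, it can approach the *maximizer* of $F$ on the Pareto set from every initialization.

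We then turn to the floor. A periodic orbit shows that it is attained up to a factor $1-o(1)$. We also prove a lower bound for all algorithms: for fixed $m\ge 3$, finding an $\varepsilon$-equilibrium of the flow takes $\Omega(\varepsilon^{-(m-2)})$ queries, which is tight up to a logarithm.

## 2 Background on Multi-objective Optimization and PNG

Let $\mathcal C$ be the probability simplex in $\mathbb R^m$, with $m\ge2$, and let $\mathbf 1_i$ denote the $i$-th coordinate vector. For losses $\ell=(\ell_1,\dots,\ell_m)$ on $\mathbb R^n$, put $\ell_\omega=\sum_i\omega_i\ell_i$. The symbol $\preceq$ denotes the coordinatewise order.

**Pareto Points.** Let $p(\theta)$ be the shortest vector in the convex hull of the gradients $\nabla\ell_i(\theta)$, and let $g(\theta)=\|p(\theta)\|^2$. Then $\langle\nabla\ell_i,p\rangle\ge g$ for all $i$ (Désidéri, 2012). For strongly convex losses the Pareto set is
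$$\mathcal P=\{g=0\}=\{\theta(\omega):\omega\in\mathcal C\},\qquad \theta(\omega)=\arg\min\ell_\omega .$$
We call $\theta(\omega)$ *interior* if all $\omega_i>0$. OPT-in-Pareto is the problem $\min_{\mathcal P}F$. We write $\mathcal P_e=\{g\le e\}$.

**Pareto Navigation Gradient Descent.** PNG has a tolerance $e>0$ and a rate $\alpha_t$, which we take to be positive, continuous and bounded. Where $g>0$, define
$$v^+(\theta)=\arg\min_v\big\{\|v-\nabla F(\theta)\|:\ \langle\nabla\ell_i(\theta),v\rangle\ge\alpha_t\,g(\theta)\ \ \forall i\big\}. \tag{1}$$
As in Ye and Liu (2022), the continuous-time algorithm is understood in the sense of Filippov (1988):
$$-\dot\theta_t\in V(\theta_t),\qquad V=\begin{cases}\{\nabla F\}&\text{if }g<e,\\ \operatorname{conv}\{\nabla F,v^+\}&\text{if }g=e,\\ \{v^+\}&\text{if }g>e.\end{cases} \tag{2}$$

**The Known Guarantee.** For $e'>e$, let $g_{e'}$ be the supremum of $g(\theta')$ over all $\theta'$ such that $\ell(\theta')\preceq\ell(\theta)$ for some $\theta\in\mathcal P_{e'}$. Suppose that $\|\nabla F\|\le c$, that $\alpha_t=\alpha$ is constant, and that $\theta_0\in\mathcal P_{e'}$. Theorem 4 of Ye and Liu gives
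$$\min_{s\le t}\|\dot\theta_s\|^2\le\frac{F(\theta_0)-\inf F}{t}+\alpha\big(\alpha g_{e'}+c\sqrt{g_{e'}}\big). \tag{3}$$
We call the last term the *floor*.

## 3 Navigation in Pareto Set

We keep the two motions of PNG and discard the particular rule (1). A *navigation path with tolerance $e\ge0$* is a locally absolutely continuous curve such that, for almost every $t$,
$$\dot\theta_t=-\beta_t\nabla F(\theta_t)+r_t,\qquad \langle\nabla\ell_i(\theta_t),r_t\rangle\le0\quad\forall i. \tag{4}$$
Here $\beta_t\in[0,1]$ is measurable, and $\beta_t=0$ whenever $g(\theta_t)>e$. The improvement $r_t$ is otherwise unrestricted. It may depend on Hessians, on the past, or on the solution of OPT-in-Pareto.

The *clock* $\tau_t=\int_0^t\beta_s\,ds$ records the time spent on the criterion. Every PNG solution is a navigation path, with $r_t=-(1-\beta_t)v^+$. Its clock tends to infinity if $\int_0^\infty\alpha_t\,dt=\infty$ (Lemma 1).

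**Exact Paths and Equilibria.** An *exact path* is a Lipschitz navigation path with $e=0$ and $\beta\equiv1$. It lies in $\mathcal P$. The constant path at $\theta\in\mathcal P$ is exact precisely when $\langle\nabla\ell_i,\nabla F\rangle\le0$ there for all $i$. Accordingly, we call $\theta$ an *$\varepsilon$-equilibrium* if
$$g(\theta)\le\varepsilon^2,\qquad \langle\nabla\ell_i(\theta),\nabla F(\theta)\rangle\le\varepsilon\quad\forall i. \tag{5}$$

**A Market Analogy.** Put $Z_i(\omega)=\langle\nabla\ell_i,\nabla F\rangle(\theta(\omega))$. Then $\langle\omega,Z(\omega)\rangle=0$, which is Walras' law for prices $\omega$ and excess demand $Z$. The equilibrium condition $Z\preceq0$ is that of an exchange economy. Price adjustment in such economies can be essentially arbitrary (Scarf, 1960; Debreu, 1974), which suggests the next construction.

## 4 Problems with Prescribed Dynamics

Let $d=m-1$, and let $S\subset\mathbb R^d$ be a full-dimensional simplex with vertices $a_1,\dots,a_m$. Write $a_\omega=\sum_i\omega_ia_i$. Let $X$ be any smooth compactly supported vector field on $\mathbb R^d$, with flow $\Phi^t$.

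Fix $\sigma\in[0,1)$ and a smooth compactly supported function $\psi$ with $\psi(s)=s/\sqrt{1-\sigma^2}$ for $|s|\le1$. For $\delta>0$ and $\theta=(x,y)\in\mathbb R^d\times\mathbb R$, define
$$
\begin{gathered}
s=\sqrt{1-\sigma^2}\,y-\sigma x_1,\qquad z=\Phi^{-\delta\psi(s)}(x),\\
\ell_i(\theta)=\tfrac12\|z-a_i\|^2+\tfrac12s^2,\qquad F(\theta)=y.
\end{gathered} \tag{6}
$$

In the coordinates $(z,s)$, the losses are squared distances. Hence $\ell_\omega$ is minimized at $s=0$, $x=z=a_\omega$, and $\mathcal P$ is the flat simplex $\{x\in S,\ s=0\}$. The Pareto set, the Pareto front and the criterion do not depend on $X$. The field only changes the losses off $\mathcal P$.

Ye and Liu assume that $F$ is bounded below. Our arguments use $F$ only on a bounded neighborhood of $\mathcal P$, so the linear criterion may be flattened outside it.

## 5 Theoretical Properties

We first identify the limit dynamics (Theorem 1) and its effect on the criterion (Theorems 2 and 3). We then show that the floor is sharp (Theorem 4) and determine the cost of finding an equilibrium (Theorem 5). All proofs are in Appendix A.

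**Assumption 1.** The functions $F,\ell_1,\dots,\ell_m$ are smooth, and $\mu I\le\nabla^2\ell_i\le LI$ on $\mathbb R^n$ with $\mu>0$. The gradients $\nabla\ell_1,\dots,\nabla\ell_m$ are affinely independent at each point of $\mathcal P$.

Put $\kappa=L/\mu$ and $\sigma_\kappa=(\kappa-1)/(\kappa+1)$. At an interior Pareto point, let $T$ be the tangent space of $\mathcal P$, and let $N$ be the orthogonal complement of the span of the loss gradients.

### 5.1 The Limit Flow

**Theorem 1 (Rigidity).** *Under Assumption 1, exactly one exact path $\bar\theta$ starts from each point of $\mathcal P$. At interior points its velocity is $-\Pi\nabla F$, where $\Pi$ is the projection onto $T$ along $N$. There is a constant $C$, depending only on $\ell$ and $F$, such that every navigation path with tolerance $e\le1$ satisfies*
$$\|\theta_t-\bar\theta_{\tau_t}\|\le C\exp(C\tau_t)\big(\|\theta_0-\bar\theta_0\|+e^{1/4}\big). \tag{7}$$
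*The bound also holds in discrete time, with $e^{1/4}+\sqrt\xi$ in place of $e^{1/4}$ and $\tau_k=\sum_{j<k}\xi_j$. It then applies to every sequence with*
$$\ell(\theta_{k+1})\preceq\ell\big(\theta_k-\xi_k\nabla F(\theta_k)\big),$$
*where $0\le\xi_k\le\xi\le1$ and $\xi_k=0$ whenever $g(\theta_k)>e$.*

In the limit, the rule for Pareto improvement therefore affects only the clock. Manifold gradient descent would project $\nabla F$ orthogonally onto $T$, whereas $\Pi$ is in general oblique.

### 5.2 Criterion Optimization

**Theorem 2 (When Navigation Descends).** *Under Assumption 1, consider an exact path at an interior point. Let $\nabla_TF$ be the orthogonal projection of $\nabla F$ onto $T$.*

*i) If $F$ is a smooth function of $\ell$, then $dF/d\tau=-\|\nabla F\|^2$.*

*ii) For any $F$, if $\|\nabla_TF\|>\sigma_\kappa\|\nabla F\|$, then $dF/d\tau<0$.*

The ratio, distance and cosine criteria of Ye and Liu are functions of the losses. Their feature discrepancy criterion is in general not of this form. For general criteria, the threshold in ii) cannot be lowered.

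**Theorem 3 (Universality Below the Threshold).** *Fix $\kappa>1$, $0\le\sigma<\sigma_\kappa$, a simplex $S$ and a field $X$. For all sufficiently small $\delta>0$, problem (6) satisfies Assumption 1 with condition number at most $\kappa$, and $\|\nabla_TF\|=\sigma\|\nabla F\|$ at every interior point. Moreover:*

*i) At interior points, exact paths solve $dx/d\tau=\delta X(x)$.*

*ii) Let $K\subset\operatorname{int}S$ be compact and forward invariant under $X$. There are $\rho,e_0>0$ such that, for every $e\in(0,e_0]$ and every rate $\alpha_t$, every PNG solution with $z_0\in K$ and $-\rho\le s_0\le0$ satisfies*
$$z_t=\Phi^{\delta\tau_t}(z_0)\qquad\text{for all }t\ge0.$$

*iii) Suppose that $\sigma>0$, that $a_1$ is the unique maximizer of $x_1$ on $S$, and that $X(x)=a_1-x$ on $S$. Let $\theta^\dagger$ be the maximizer of $F$ on $\mathcal P$. From any initialization, every navigation path with $e\le1$ and $\tau_t\to\infty$ satisfies*
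$$\limsup_{t\to\infty}\|\theta_t-\theta^\dagger\|\le Ce^{1/4},$$
*where $C$ depends only on the problem.*

Part ii) is an identity for all time. It gives limit cycles for $m=3$ and the Lorenz system for $m=4$, with $\kappa$ arbitrarily close to $1$. It covers decaying rates with $\int\alpha_t\,dt=\infty$. Such rates can drive the speed to zero while the orbit is still traversed forever.

These examples agree with the formal theorems of Ye and Liu. They show that those theorems cannot be strengthened to convergence of the iterates, or to approximate local optimality in $\mathcal P$.

### 5.3 Convergence

**Theorem 4 (The Floor Is Sharp).** *For every $m\ge2$ and $\eta\in(0,1)$ there is $a>0$ with the following property. Let $\alpha,e,c>0$ satisfy $\alpha\sqrt e\le ac$. Then there is a problem satisfying Assumption 1, with $\kappa\le1+\eta$, $F$ bounded and $\|\nabla F\|\le c$, on which PNG has a periodic solution in $\mathcal P_e$ such that, for some $e'>e$ and all $t$,*
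$$\|\dot\theta_t\|^2\ge(1-\eta)\,\alpha\big(\alpha g_{e'}+c\sqrt{g_{e'}}\big).$$

The problem in Theorem 4 depends on $\alpha$, $e$ and $c$. It shows that the floor in (3) cannot be multiplied by any constant less than one.

Even the smaller speed $\alpha\sqrt e$ says little about the criterion. The proof of Theorem 3 shows that $V$ contains a vector of this length near every point of $K$. A speed well below $\alpha\sqrt e$ does certify an approximate equilibrium, but such points are expensive for every algorithm.

To state this, call a smooth problem *normalized* if $\frac12I\le\nabla^2\ell_i\le2I$, each $\ell_i$ is minimized in the unit ball, $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le1$.

**Theorem 5 (Complexity of Equilibria).** *Fix $m\ge3$ and let $\varepsilon\to0$.*

*i) In any dimension, a deterministic algorithm finds an $\varepsilon$-equilibrium of every normalized problem with $O(\varepsilon^{-(m-2)}\log(1/\varepsilon))$ gradient queries.*

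*ii) Fix an integer $k\ge1$ and $\eta\in(0,\frac12]$. Consider the normalized problems on $\mathbb R^m$ that satisfy Assumption 1, have $F(x,y)=y$, and whose losses differ by at most $\eta$ in $C^{k+1}$ from functions of the form $\frac12\|\theta-(a_i,0)\|^2$. A randomized algorithm that always finds an $\varepsilon$-equilibrium on this class needs $\Omega(\varepsilon^{-(m-2)/k})$ expected queries in the worst case. This holds even if each query returns derivatives of all orders.*

*iii) On the same class, let $\alpha$ be constant, $0<e\le\varepsilon^2$ and $\alpha\sqrt e\le1$. A point with $\operatorname{dist}(0,V(\theta))\le\varepsilon\alpha\sqrt e$ always exists, and the lower bound in ii) applies to finding one.*

*The implied constants depend only on $m$, $k$ and $\eta$.*

For $k=1$, parts i) and ii) match up to the logarithm. For $k=2$ the Hessians are uniformly Lipschitz. On that class, Roy et al. (2023, Theorem 1) reach approximate stationarity for OPT-in-Pareto itself in $O(\varepsilon^{-2})$ rounds, using Hessians. Thus for $m\ge7$, the equilibria sought by Pareto navigation have a larger complexity exponent than the stationary points they stand in for.

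## 6 Related Work

**Optimization in Pareto Set.** The closest work is Roy et al. (2023). Their Proposition 3 shows that no non-trivial first-order test at a single point is necessary for optimality. Their Example 1 shows that PNG can avoid an optimal point. The observation that the missing Hessian misleads PNG is theirs. We identify the resulting dynamics for every choice of Pareto improvement, find the sharp threshold for descent, and prove universality and query lower bounds. Chen et al. (2025) give a first-order penalty method. It is not required to satisfy (4), and Theorem 1 makes no claim about it.

**Complexity of Related Problems.** With one loss, rule (1) is a dynamic barrier step (Gong et al., 2021). Cao et al. (2025) and Ahmadi et al. (2026) prove rates for such steps in non-convex simple bilevel optimization. Zhang et al. (2024) prove lower bounds for convex simple bilevel problems, and Sampaio (2025) proves lower bounds for reaching Pareto stationarity. In problem (6), both reaching and optimizing over the Pareto set are trivial.

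**Universal Dynamics and Fixed Points.** Theorem 3 is inspired by the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974) and by universality results for learning in games (Andrade et al., 2021). Query lower bounds for Brouwer fixed points begin with Hirsch et al. (1989). Theorem 5 is proved by reductions to and from that problem, using the bounds of Chen and Deng (2008) and Chen and Teng (2007). The proof of Theorem 1 uses the catching-up scheme of Moreau (1977). The angle estimate in Theorem 2 is Wielandt's inequality (Horn and Johnson, 2013).

## 7 Conclusion

Under Assumption 1, alternating criterion descent with Pareto improvement determines a single limit flow. At interior points this flow descends for criteria that depend only on the losses, and for criteria that are steep enough along the Pareto set. Otherwise it can be arbitrary. A method for general criteria must therefore change the criterion step, or allow some loss to increase while returning to the Pareto set. We have not proved rigidity for non-convex losses or for stochastic gradients.

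## A Theoretical Analysis

### Proof of Theorem 1 (Rigidity)

All constants depend only on $\ell$ and $F$. At $\theta(\omega)$, let $J$ be the matrix with rows $\nabla\ell_i^\top$, and put
$$H=\nabla^2\ell_\omega,\qquad M=JH^{-1}J^\top,\qquad Z=J\nabla F.$$
By the implicit function theorem, $\theta(\cdot)$ is smooth with derivative $-H^{-1}J^\top$. Since $J^\top\omega=0$, we have $M\omega=0$ and $\langle\omega,Z\rangle=0$. Affine independence and compactness give $c_0>0$ such that
$$\|J^\top u\|\ge c_0\|u\|\qquad\text{whenever }\textstyle\sum_iu_i=0. \tag{8}$$

**i) Existence.** Choose $\omega_0$ with $\theta(\omega_0)=\bar\theta_0$. For $h>0$, let $\omega_{k+1}$ minimize
$$\tfrac12\langle\omega-\omega_k,M_k(\omega-\omega_k)\rangle-h\langle Z_k,\omega-\omega_k\rangle$$
over $\mathcal C$, where $M_k$ and $Z_k$ are evaluated at $\omega_k$. With $u_k=(\omega_{k+1}-\omega_k)/h$, optimality gives
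$$\langle M_ku_k-Z_k,\ \omega-\omega_{k+1}\rangle\ge0\qquad\forall\omega\in\mathcal C.$$
Taking $\omega=\omega_k$ gives $\langle u_k,M_ku_k\rangle\le\langle Z_k,u_k\rangle$, so $\|u_k\|\le C$ by (8). Taking $\omega=\mathbf 1_i$ and using $\langle M_ku_k-Z_k,\omega_k\rangle=0$ gives $(M_ku_k-Z_k)_i\ge-Ch$.

As $h\to0$, a subsequence of the piecewise linear interpolants converges locally uniformly to a $C$-Lipschitz curve $\bar\omega$, and their derivatives converge weak-$*$. The last inequality is linear in the derivative, so $Z\preceq M\bar\omega'$ almost everywhere. Put $\bar\theta=\theta(\bar\omega)$ and $\bar r=\bar\theta'+\nabla F(\bar\theta)$. Then
$$J\bar r=-M\bar\omega'+Z\preceq0,\qquad\|\bar r\|\le C. \tag{9}$$
Thus $\bar\theta$ is an exact path.

**ii) Tracking.** Evaluate all barred quantities, and also $J$ and $H$, at clock time $\tau_t$. Put
$$\Delta=\theta_t-\bar\theta,\qquad D=\ell_{\bar\omega}(\theta_t)-\ell_{\bar\omega}(\bar\theta).$$
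Then $\frac\mu2\|\Delta\|^2\le D\le\frac L2\|\Delta\|^2$.

The clock is monotone and absolutely continuous, so the chain rule holds almost everywhere, with barred derivatives contributing zero where $\beta_t=0$. We have $\nabla\ell_{\bar\omega}(\bar\theta)=0$ and $\langle\nabla\ell_{\bar\omega}(\theta_t),r_t\rangle\le0$. Hence
$$\dot D\le\beta_t\Big[\langle\bar\omega',\ell(\theta_t)-\ell(\bar\theta)\rangle-\langle\nabla\ell_{\bar\omega}(\theta_t),\nabla F(\theta_t)\rangle\Big].$$
The improvement $r_t$ does not appear on the right.

Suppose $\beta_t>0$. Then $\theta_t$ lies in $\mathcal P_1$, which is compact by Lemma 1. By Taylor expansion and $J^\top\bar\omega'=-H\bar\theta'$, the bracket equals
$$\langle J^\top\bar\omega'-H\nabla F(\bar\theta),\Delta\rangle+O(\|\Delta\|^2)=-\langle\bar r,H\Delta\rangle+O(\|\Delta\|^2).$$

Choose $w\in\mathcal C$ with $\|\nabla\ell_w(\theta_t)\|\le\sqrt e$. The vector $J^\top(w-\bar\omega)=\nabla\ell_w(\bar\theta)$ has norm at most $\sqrt e+L\|\Delta\|$. By (8), $\|w-\bar\omega\|\le C(\sqrt e+\|\Delta\|)$. Expanding $\nabla\ell_w(\theta_t)$ at $\bar\theta$ therefore gives
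$$H\Delta=-J^\top w+O(\sqrt e+\|\Delta\|^2).$$
By (9),
$$-\langle\bar r,H\Delta\rangle=\langle w,J\bar r\rangle+O(\sqrt e+\|\Delta\|^2)\le C(\sqrt e+D).$$

Thus $\dot D\le C\beta_t(D+\sqrt e)$ almost everywhere, and Grönwall's inequality proves (7). Applying (7) with $e=0$ proves uniqueness of the exact path.

In discrete time, traverse the segment from $\theta_k$ to $\theta_k-\xi_k\nabla F(\theta_k)$ in clock time $\xi_k$. The segments with $\xi_k>0$ lie in a fixed compact set. On them the velocity is $-\nabla F+O(\xi)$, and $\sqrt g\le\sqrt e+O(\xi)$. The same computation gives $dD/d\tau\le C(D+\sqrt e+\xi)$. The jump to $\theta_{k+1}$ does not increase $D$, so Grönwall's inequality applies again.

**iii) Interior velocity.** We have $\langle\bar\omega,J\bar r\rangle=0$. If all weights are positive, (9) forces $J\bar r=0$, that is, $\bar r\in N$. The spaces $T=H^{-1}\operatorname{range}(J^\top)$ and $N=\ker J$ are orthogonal complements for the inner product defined by $H$. Since $\nabla F=-\bar\theta'+\bar r$ with $\bar\theta'\in T$, we obtain $\bar\theta'=-\Pi\nabla F$. ∎

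### Proof of Theorem 2 (When Navigation Descends)

**i)** Here $\nabla F$ lies in the span of the loss gradients, so it is orthogonal to $\bar r\in N$. Hence $dF/d\tau=\langle\nabla F,\bar r-\nabla F\rangle=-\|\nabla F\|^2$.

**ii)** For $u\in T$ we have $\langle u,H\bar r\rangle=0$, so
$$\langle u,\bar r\rangle=\Big\langle u,\Big(I-\tfrac{2}{L+\mu}H\Big)\bar r\Big\rangle\le\sigma_\kappa\|u\|\|\bar r\|.$$
Write $\nabla F=\nabla_TF+f$ with $f\perp T$. Since $\bar\theta'\in T$, we can write $\bar r=u+f$ with $u\in T$. For this $u$, the last display gives $\|u\|\le\sigma_\kappa\|\bar r\|$. Equivalently, $\|u\|\le b\|f\|$ with $b=\sigma_\kappa/\sqrt{1-\sigma_\kappa^2}$.

The hypothesis says that $\|\nabla_TF\|>b\|f\|$. Therefore
$$dF/d\tau=\langle\nabla_TF,\ u-\nabla_TF\rangle\le\|\nabla_TF\|\big(b\|f\|-\|\nabla_TF\|\big)<0.\qquad∎$$

### Proof of Theorem 3 (Universality Below the Threshold)

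At $\delta=0$ the losses are quadratics with a common Hessian. Its $(x_1,y)$ block has trace $2$ and determinant $1-\sigma^2$, hence eigenvalues $1\pm\sigma$. The other eigenvalues equal $1$.

The map $z-x$ is supported in a fixed compact set and is $O(\delta)$ in $C^2$. Since $(1+\sigma)/(1-\sigma)<\kappa$, the condition number is at most $\kappa$ for small $\delta$.

The Jacobian $Dz$ has rank $d$, and $\nabla\ell_i-\nabla\ell_j=Dz^\top(a_j-a_i)$. This gives affine independence. The unit normal $\nabla s$ of $\mathcal P$ has inner product $\sqrt{1-\sigma^2}$ with the unit vector $\nabla F$, so $\|\nabla_TF\|=\sigma$. Finally, differentiating (6) in $y$ gives
$$Dz\,\nabla F=-\delta X(z)\qquad\text{for }|s|\le1. \tag{10}$$

**i)** On $\mathcal P$ we have $\nabla\ell_i=Dz^\top(z-a_i)$, so $N=\ker Dz$. Hence $dz/d\tau=Dz(\bar r-\nabla F)=\delta X(z)$. Since $z=x$ on $\mathcal P$, the claim follows.

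**ii)** Let $\nu$ be the unit vector that spans $\ker Dz$ and has positive $y$-component. Decompose
$$\nabla s=A\nu+Dz^\top b,\qquad\nabla F=B\nu+Dz^\top b'.$$
At $\delta=0$ we have $A=\sqrt{1-\sigma^2}$ and $B=1$. For small $\delta$, the coefficients $A,B,b,b'$ are bounded, and $A,B$ are bounded below by a positive constant. Moreover,
$$\nabla\ell_\omega=Dz^\top(z-a_\omega+sb)+sA\nu. \tag{11}$$

Let $K'\subset\operatorname{int}S$ be a compact neighborhood of $K$, and let $U=\{z\in K',\ |s|\le2\rho\}$ with $\rho\le\frac12$. For small $\rho$, we have $z+sb\in S$ throughout $U$. The two terms in (11) are orthogonal, so on $U$,
$$p=sA\nu,\qquad g=s^2A^2.$$

We claim that $v^+=\alpha_tp$ on $U\cap\{s<0\}$. By (11), this vector satisfies every constraint of (1) with equality. Put $\Lambda=\alpha_t+B/(|s|A)$. Then $1/\Lambda=O(\rho)$ uniformly in $\alpha_t$. After decreasing $\rho$, there is therefore $\omega\in\mathcal C$ with $a_\omega=z+sb+b'/\Lambda$. For this $\omega$, (11) gives
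$$\Lambda\nabla\ell_\omega=-Dz^\top b'+\alpha_tsA\nu-B\nu=\alpha_tp-\nabla F.$$
These are the KKT conditions of (1), with multipliers $\Lambda\omega_i\ge0$. This proves the claim.

By (10) and $Dz\,p=0$, on $U\cap\{s\le0\}$ every PNG solution satisfies
$$\dot z=\beta_t\delta X(z),\qquad \dot s=-\beta_t\sqrt{1-\sigma^2}-(1-\beta_t)\alpha_tA^2s.$$
Choose $e_0<\rho^2\inf A^2$. Near $s=-\rho$ we have $g>e$, so $\dot s>0$. On both sides of $s=0$, sufficiently close to it, we have $g<e$, so $\dot s<0$.

Until the solution leaves $U$, it therefore has $s_t\in[-\rho,0]$ and $z_t=\Phi^{\delta\tau_t}(z_0)\in K$. These points form a compact subset of the interior of $U$, so the solution never leaves.

**iii)** On $\mathcal P$ we have $F=\sigma x_1/\sqrt{1-\sigma^2}$. Hence $\theta^\dagger$ is the minimizer of $\ell_1$, and $\ell_1(\theta^\dagger)=0$. By (10), on $\mathcal P$,
$$\langle\nabla\ell_1,\nabla F\rangle=\delta\|z-a_1\|^2=2\delta\ell_1.$$
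By Lemma 1, the first and last expressions differ by $O(\sqrt e)$ on $\mathcal P_e$. Every navigation path therefore satisfies
$$\tfrac{d}{dt}\ell_1(\theta_t)\le-\beta_t\big(2\delta\ell_1(\theta_t)-C\sqrt e\big).$$
If $\tau_t\to\infty$, then $\limsup\ell_1(\theta_t)\le C\sqrt e/(2\delta)$. Strong convexity gives the bound on the distance to $\theta^\dagger$. ∎

### Proof of Theorem 4 (The Floor Is Sharp)

Divide the losses by $\sqrt e$ and the criterion by $c$, and replace $\alpha$ by $\alpha\sqrt e/c$. This divides velocities by $c$ and the floor by $c^2$. We may therefore assume that $e=c=1$ and that $\alpha$ is small. It suffices to obtain the factor $1-3\eta$ for $\eta<1/3$. Implied constants depend only on $\eta$.

**i) One loss in the plane.** Use polar coordinates $(r,\varphi)$, with unit vectors $\hat r$ and $\hat\varphi$. Choose smooth $2\pi$-periodic functions $q$ and $\Lambda$ such that
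$$q>-1,\qquad\operatorname{mean}(q)=0,\qquad0<\Lambda\le1-\eta,\qquad A:=-\operatorname{mean}(\Lambda q)\ge1-2\eta.$$
To do so, take $q$ close to $-1$ and $\Lambda=1-\eta$ outside a short arc, and take $\Lambda$ very small where $q>0$. This works because the positive part of $q$ has mean at most $1$.

Put $B=\sqrt{\alpha A}$ and $h=\alpha q/B=O(\sqrt\alpha)$. Both $h$ and $B+\Lambda h$ have mean zero.

Let $\chi$ be a smooth cutoff supported in $(\frac12,\frac32)$ and equal to $1$ near $1$. Let $\zeta$ be smooth and supported in the same interval, with
$$\zeta(1)=0,\qquad\zeta'(1)=1,\qquad|\zeta'|\le1,\qquad\sup|\zeta|\cdot\sup|\Lambda'|\le\eta/4.$$
Define
$$\ell_0=\frac{r^2}2+\chi(r)\Big[\int_0^\varphi h+(r-1)\big(\sqrt{1-h^2}-1\big)\Big],$$
$$F=-\chi(r)\int_0^\varphi(B+\Lambda h)-\zeta(r)\,\Lambda\sqrt{1-h^2}.$$
The zero means make both functions smooth on $\mathbb R^2$. We have $\nabla^2\ell_0=I+O(\sqrt\alpha)$. The function $F$ has compact support, and $\|\nabla F\|\le1-\eta+\eta/2+O(\sqrt\alpha)\le1$.

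On the unit circle,
$$\nabla\ell_0=h\hat\varphi+\sqrt{1-h^2}\,\hat r,\qquad \nabla F=-B\hat\varphi-\Lambda\nabla\ell_0.$$
Thus $g=1=e$ there. The solution of (1) is $v^+=\nabla F+\lambda\nabla\ell_0$, where
$$\lambda=\alpha-\langle\nabla F,\nabla\ell_0\rangle=\Lambda+\alpha(1+q)>\Lambda>0.$$
Consequently $-B\hat\varphi=\nabla F+\Lambda\nabla\ell_0$ lies on the segment from $\nabla F$ to $v^+$. Uniform rotation on the unit circle therefore solves (2), with squared speed $B^2\ge(1-2\eta)\alpha$.

**ii) Several losses.** Add coordinates $x\in\mathbb R^{m-1}$, and put $\ell_i=\ell_0+\frac12\|x-a_i\|^2$ for the vertices $a_i$ of a simplex $S$. Assumption 1 holds with $\kappa=1+O(\sqrt\alpha)$.

For $x\in S$ we have $g=\|\nabla\ell_0\|^2$. Averaging the constraints of (1) with the barycentric coordinates of $x$ gives the single constraint for $\ell_0$. The optimizer under that single constraint has zero $x$-component, so it satisfies all $m$ constraints. Thus $v^+$ is unchanged, and the rotation with $x\in S$ fixed still solves (2).

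Take $e'=1+\eta$. Lemma 1 gives $g_{e'}\le\kappa e'$, so the floor is at most $\alpha(\sqrt{1+\eta}+O(\sqrt\alpha))$. Since $(1-2\eta)/\sqrt{1+\eta}>1-3\eta$, the claim holds for small $\alpha$. ∎

### Proof of Theorem 5 (Complexity of Equilibria)

Let $d=m-1\ge2$ and $[Q]=\{1,\dots,Q\}$. We use two results for fixed $d$.

**(A)** (Chen and Deng, 2008.) Let $G:[0,1]^d\to[0,1]^d$ have a fixed Lipschitz bound. A deterministic algorithm finds $u$ with $\|G(u)-u\|\le\varepsilon$ using $O(\varepsilon^{-(d-1)})$ evaluations of $G$.

**(B)** (Chen and Teng, 2007, Theorem 2.2.) Consider the maps $f:[Q]^d\to\{0,\pm\mathbf 1_1,\dots,\pm\mathbf 1_d\}$ that are *bounded* and *direction preserving*. Bounded means that $v+f(v)\in[Q]^d$ for all $v$. Direction preserving means that points at $\ell_\infty$-distance at most $1$ never have opposite non-zero values. Each such map has a zero, and a randomized algorithm needs $\Omega(Q^{d-1})$ expected queries to find one in the worst case.

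**i) Upper bound.** Let $\hat\theta(\omega)$ be the result of a fixed number $O(\log(1/\varepsilon))$ of gradient steps on $\ell_\omega$, started at $0$ with step size $\frac12$. Each step is a $\frac34$-contraction, and $\|\theta(\omega)\|\le4$. So the iterates are bounded, and we can ensure $\|\nabla\ell_\omega(\hat\theta(\omega))\|\le\varepsilon$.

The distance $\Delta_j$ between the $j$-th iterates for $\omega$ and $\omega'$ obeys $\Delta_{j+1}\le\frac34\Delta_j+O(\|\omega-\omega'\|)$. Hence $\hat\theta$ is $O(1)$-Lipschitz. So is the map
$$G(\omega)=\operatorname{proj}_{\mathcal C}\big(\omega+\hat Z(\omega)\big),\qquad \hat Z_i(\omega)=\langle\nabla\ell_i,\nabla F\rangle(\hat\theta(\omega)).$$

Identify $\mathcal C$ with a subset of $[0,1]^d$ by dropping one coordinate, and precompose $G$ with the projection onto that subset. Applying (A) and projecting its output gives $\omega\in\mathcal C$ with $\|G(\omega)-\omega\|=O(\varepsilon)$.

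The projection inequality $\langle\omega+\hat Z-G(\omega),\ \mathbf 1_i-G(\omega)\rangle\le0$ now yields
$$\hat Z_i\le\langle\hat Z,\omega\rangle+O(\varepsilon)=\langle\nabla\ell_\omega,\nabla F\rangle(\hat\theta(\omega))+O(\varepsilon)=O(\varepsilon).$$
Thus $\hat\theta(\omega)$ is an $O(\varepsilon)$-equilibrium. Rescaling $\varepsilon$ proves i).

**ii) Lower bound.** Let $f$ be as in (B), with $Q\ge4$. We turn it into a vector field and then into losses.

*The field.* Extend $f$ to $\mathbb Z^d$ as follows. For $v\notin[Q]^d$, let $j$ be the first index with $v_j\notin[Q]$. Set $f(v)=-\mathbf 1_j$ if $v_j>Q$, and $f(v)=\mathbf 1_j$ if $v_j<1$. The extension has no new zeros. It is direction preserving, because $\mathbf 1_j$ never occurs where $v_j\ge Q$, and $-\mathbf 1_j$ never occurs where $v_j\le1$.

Fix $\rho>0$ and a simplex $S$ in the unit ball with $[-4\rho,4\rho]^d\subset S$. Put $h=2\rho/Q$, and place $v\in\mathbb Z^d$ at the point $x_v$ with coordinates $h(v_j-\frac{Q+1}2)$. Then $v_j\in[Q]$ exactly when $|(x_v)_j|<\rho$.

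Let $\phi\ge0$ be smooth and compactly supported in $(-1,1)^d$, with integer translates summing to $1$. Let $\chi$ be a fixed smooth compactly supported function equal to $1$ on $S$. Define
$$X(x)=\chi(x)\sum_{v\in\mathbb Z^d}\phi\Big(\frac{x-x_v}h\Big)f(v).$$
Call $v$ *near* $x$ if $\|x-x_v\|_\infty<h$. At most $2^d$ vertices are near $x$, and any two of them are at $\ell_\infty$-distance at most $1$.

We claim that if $x\in S$ and no zero of $f$ is near $x$, then
$$\max_i\langle a_i-x,X(x)\rangle=\max_{x'\in S}\langle x'-x,X(x)\rangle\ge\rho/2. \tag{12}$$
There is no cancellation in the sum defining $X$, so $\|X(x)\|_1=1$. If $\|x\|_\infty\le2\rho$, take $x'=x+2\rho\operatorname{sign}X(x)$. Otherwise every vertex near $x$ lies outside $[Q]^d$. Each such vertex has $\langle-x,f(v)\rangle\ge\rho-h\ge\rho/2$, so we take $x'=0$. This proves (12).

*The losses.* We use the linearization of (6) in $\delta$, with $\sigma=0$ and a cutoff at scale $h$:
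$$z=x-\delta h\,\psi(y/h)X(x),\qquad\ell_i=\tfrac12\|z-a_i\|^2+\tfrac12y^2,\qquad F=y.$$
The map $z-x$ has uniformly bounded support, and its derivatives of order $j$ are $O(\delta h^{1-j})$. Choose $\delta=c_1h^k$, where $c_1=c_1(m,k,\eta)\le1$ is small. Each loss is then within $\eta$ of $\frac12\|\theta-(a_i,0)\|^2$ in $C^{k+1}$, and its Hessian lies between $\frac12I$ and $2I$.

As before, $\theta(\omega)=(a_\omega,0)$. On $\mathcal P$,
$$\nabla_x\ell_i=x-a_i,\qquad\langle\nabla\ell_i,\nabla F\rangle=\delta\langle a_i-x,X(x)\rangle.$$
The first identity gives affine independence, so the problem belongs to the stated class. All derivatives of the losses at a query point are determined by at most $2^d$ values of $f$.

*The reduction.* An $\varepsilon$-equilibrium lies within $2\varepsilon$ of a Pareto point $(x,0)$, by Lemma 1. The gradients are $2$-Lipschitz, so $\delta\langle a_i-x,X(x)\rangle\le5\varepsilon$ for all $i$.

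Let $Q$ be the largest integer for which $10\varepsilon<\delta\rho$. Then $Q=\Theta(\varepsilon^{-1/k})$ and $2\varepsilon<h$. By (12), a zero of $f$ is near $x$. It is found with at most $5^d$ further queries around the returned point. By (B), the algorithm needs $\Omega(Q^{d-1})=\Omega(\varepsilon^{-(m-2)/k})$ expected queries.

**iii) Slow points.** By Lemma 2, the required point exists. The loss gradients are uniformly bounded on $\mathcal P_1$, so the same lemma shows that any such point is an $O(\varepsilon)$-equilibrium. Part ii) now applies. ∎

### Technical Lemmas

**Lemma 1.** *Under Assumption 1:*

*i) $\operatorname{dist}(\theta,\mathcal P)\le\sqrt{g(\theta)}/\mu$, and $\sqrt g$ is $L$-Lipschitz. In particular, $\mathcal P_e$ is compact.*

*ii) $g_{e'}\le\kappa e'$.*

*iii) The map $V$ in (2) is the Filippov regularization of the PNG direction.*

*iv) If $\int_0^\infty\alpha_t\,dt=\infty$, then $\tau_t\to\infty$ along every PNG solution.*

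*Proof.* Choose $\omega$ with $p(\theta)=\nabla\ell_\omega(\theta)$.

i) Strong convexity gives $\|\theta-\theta(\omega)\|\le\|p(\theta)\|/\mu$. The function $\sqrt g$ is a minimum of $L$-Lipschitz functions.

ii) If $\ell(\theta')\preceq\ell(\theta)$, then
$$g(\theta')\le2L\big(\ell_\omega(\theta')-\min\ell_\omega\big)\le2L\big(\ell_\omega(\theta)-\min\ell_\omega\big)\le\kappa\,g(\theta).$$

iii) Where $g>0$, the vector $2\alpha_tp$ is strictly feasible in (1), so $v^+$ is continuous there. Suppose $g(\theta)=e$ and write $p=p(\theta)$. A small move along $-p$ decreases $\|\nabla\ell_\omega\|$, and hence $g$. A move along $p$ increases $g$, because $\langle\nabla\ell_i(\theta+up),p\rangle\ge(1+\mu u)\|p\|^2$ for all $i$ and all $u>0$. Thus both open sets $\{g<e\}$ and $\{g>e\}$ accumulate at $\theta$, which gives (2).

iv) We have $\beta_t>0$ only on the compact set $\mathcal P_e$, and $\beta_t<1$ only where $g\ge e$. Hence
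$$\tfrac d{dt}\ell_1(\theta_t)\le C\beta_t-(1-\beta_t)\alpha_te.$$
Integration gives
$$e\int_0^t\alpha_s\,ds\le\ell_1(\theta_0)-\min\ell_1+\big(C+e\sup_s\alpha_s\big)\tau_t.\qquad∎$$

**Lemma 2.** *Under Assumption 1, with constant $\alpha$, there is a point with $0\in V(\theta)$. Suppose further that $\|\nabla F\|=1$ on $\mathcal P_e$, that $\alpha\sqrt e\le1$ and that $\varepsilon\le\frac12$. If $v\in V(\theta)$ and $\|v\|\le\varepsilon\alpha\sqrt e$, then*
$$g(\theta)=e,\qquad\langle\nabla\ell_i(\theta),\nabla F(\theta)\rangle\le4\varepsilon\|\nabla\ell_i(\theta)\|\quad\forall i.$$

*Proof.* Let $W$ be a sublevel set of $\ell_1$ that contains $\mathcal P_e$ in its interior. It is compact and convex, and $V$ is upper semicontinuous with non-empty compact convex values. Apply Kakutani's theorem to the map $(\theta,v)\mapsto\arg\min_W\langle v,\cdot\rangle\times V(\theta)$. We obtain $\theta\in W$ and $v\in V(\theta)$ such that $\theta$ minimizes $\langle v,\cdot\rangle$ on $W$.

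If $\theta$ were on the boundary of $W$, then $v$ would be a non-positive multiple of $\nabla\ell_1$. This contradicts $\langle\nabla\ell_1,v^+\rangle>0$. So $\theta$ is in the interior of $W$, and $v=0$.

For the second claim, note that $\|v\|=1$ where $g<e$. Where $g>e$, we have $\langle p,v\rangle\ge\alpha g$, so $\|v\|>\alpha\sqrt e$. Hence $g(\theta)=e$, and $v=\beta\nabla F+(1-\beta)v^+$ for some $\beta\in[0,1]$.

Taking the inner product with $p/\sqrt e$ gives
$$\varepsilon\alpha\sqrt e\ge-\beta+(1-\beta)\alpha\sqrt e,$$
so $\beta\ge\alpha\sqrt e/4$. Since $\langle\nabla\ell_i,v^+\rangle\ge0$,
$$\beta\langle\nabla\ell_i,\nabla F\rangle\le\langle\nabla\ell_i,v\rangle\le\varepsilon\alpha\sqrt e\,\|\nabla\ell_i\|.$$
Dividing by $\beta$ completes the proof. ∎
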